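\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,booktabs}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive Testing without Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for Bayesian active learning and stochastic covering choose costly tests one at a time and compete with the best adaptive policy. Their standard guarantees require that the outcomes be independent given the unknown hypothesis, or that all joint outcomes be listed. We remove this requirement. The outcomes may have any joint distribution, accessed through its conditional marginals. With $m$ hypotheses, our algorithms lose a factor $O((1+\Delta)(1+\Delta+\log m))$ in cost, apart from the dependence on accuracy parameters. Here $\Delta$ is the dual total correlation, which measures the dependence that the hypotheses leave unexplained. We also show that a super-polylogarithmic dependence on $\Delta$ is computationally necessary.

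Our algorithms use an explicit predictor, in the sense of Eliáš, Kaplan, Mansour and Moran. It performs tests until no affordable adaptive policy can tell the remaining instance from an independent one. The analysis rests on a new $L^2$ inequality for decision trees.
\end{abstract}

\section{Introduction}

We study the adaptive selection of tests whose outcomes are statistically dependent. A learner pays for tests, sees their outcomes, and wants to make a decision, identify a hypothesis, or reach a coverage goal. The benchmark is the best adaptive policy for the same distribution.

Approximation algorithms are known for independent outcomes \cite{INZ}, for an explicit list of scenarios \cite{NKN}, and for outcomes which are independent given one of $m$ listed hypotheses \cite{CHKK,CHK,JNNR}. The last model contains the other two. Jia, Navidi, Nagarajan and Ravi \cite{JNNR} remark that its independence assumption, though common, is somewhat strong.

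Consider medical diagnosis, where the hypotheses are diseases. Two tests on the same patient remain correlated when the disease is known, for instance through a shared blood sample. We could add hypotheses until they explain every correlation, but even very weak correlations can require exponentially many (Section~\ref{sec:examples}). We therefore ask: \emph{can an efficient algorithm compete with the best adaptive policy when the hypotheses do not make the outcomes independent?}

Our approach comes from the work of Eliáš, Kaplan, Mansour and Moran \cite{EKMM} on online caching and scheduling. They separate an algorithm into two parts. A \emph{predictor} learns during the run and maintains a surrogate instance, which may lie outside the hypothesis class. The second part acts as if the surrogate were true. The cost of switching between surrogates is charged to the complexity of the class.

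Our surrogate is an instance with independent tests. Each switch costs one test and is charged to an entropy potential. We call the setting \emph{realizable} if the outcomes are independent given the hypothesis, and \emph{agnostic} otherwise. The difficulty in the agnostic setting is knowing when the surrogate is good enough. The predictor examines tests one at a time, while the optimal policy may exploit a dependence which appears only at the end of a long adaptive sequence. Our main technical result shows that examining single tests suffices.

\subsection{Performance bounds of our algorithms}

Figure~\ref{fig:summary} summarizes our bounds. We write
\[ R(\Delta)=(1+\Delta)(1+\Delta+\ln m). \]
The realizable bounds are the special case $\Delta=0$, and the subject of this paper is the agnostic row. We do not know whether its quadratic dependence on $\Delta$ is optimal.

\begin{figure}[h]
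\centering
\begin{tabular}{lcc}
\toprule
& decision making (cost$/B$) & submodular ranking (ratio)\\
\midrule
realizable & $O(\epsilon^{-4}\log m)$ & $O(\log(m/\kappa))$\\
agnostic & $O(\epsilon^{-4}R(\Delta))$ & $O(R(\Delta^*)+\log(1/\kappa))$\\
previous works & depends on the noise rate & $O(\nu+\log(m/\kappa))$\\
(realizable only) & \cite{CHKK,CHK} & \cite{JNNR}\\
\bottomrule
\end{tabular}
\caption{Summary of results. $B$: budget of the benchmark; $\epsilon$: additive loss; $\kappa$: granularity of the submodular functions; $\Delta,\Delta^*$: average and worst-case unexplained dependence; $\nu$: the smaller of the maximum numbers of noisy entries per test and per hypothesis.}
\label{fig:summary}
\end{figure}

\subsubsection*{Organization}
Section~\ref{sec:results} states the results and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:warmup} introduces the predictor in the realizable setting. Section~\ref{sec:agnostic} contains the main inequality and the results on decision making. Section~\ref{sec:ranking} treats submodular ranking, and Section~\ref{sec:examples} bounds the dependence in concrete models.

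\section{Main Results}
\label{sec:results}

There are $n$ tests. Test $e$ has cost $c_e>0$ and outcome $X_e$ in a finite set $\Omega$. Repeating a test gives the same outcome. An \emph{observation} $\psi$ is a set of test--outcome pairs. A \emph{policy} $T$ is a decision tree on $\Omega^n$ which never repeats a test, and $T(x)$ is the observation it makes on $x$. A \emph{$B$-policy} spends at most $B$ on every path. Randomization does not help the benchmarks below. We write $X_{-e}$ for all outcomes other than $X_e$, and measure entropy in nats.

\paragraph{Hypotheses.}
A hypothesis $\theta\in[m]$ is drawn from a known positive prior. Then $X$ is drawn from a distribution $P_\theta$ on $\Omega^n$, which is arbitrary. The case $m=1$ is allowed. Given $\theta$, $e$ and an observation with $P_\theta(\psi)>0$, an oracle returns the distribution of $X_e$ under $P_\theta(\cdot\mid\psi)$. An algorithm is \emph{efficient} if it uses polynomially many oracle calls and operations on real numbers. Our algorithms are randomized.

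The \emph{dual total correlation} \cite{Han} of $X\sim P$ is
\[ D(P)=H(X)-\sum_{e}H(X_e\mid X_{-e}). \]
It is nonnegative and vanishes on product distributions. We define
\[ \Delta=\E_\theta D(P_\theta),\qquad
\Delta^*=\max_{\theta,\ \psi:\,P_\theta(\psi)>0}D\big(P_\theta(\cdot\mid\psi)\big). \]

\subsection{Decision Making under a Budget}

\subsubsection*{The Learning Task: Predicting an Independent Instance}
A \emph{state} $(w,\psi)$ consists of a distribution $w$ over hypotheses and an observation $\psi$. It describes the joint distribution $\theta\sim w$, $X\sim P_\theta(\cdot\mid\psi)$. Unless we say otherwise, $w$ is the posterior given $\psi$.

Let $Q$ be the product of the marginals of $X$ in this state. The \emph{prediction} is the instance in which $\theta\sim w$ and the outcomes $Y\sim Q$ are independent of $\theta$. Its error is
\[ \err_B(w,\psi)=\max_{\text{$B$-policies }T}\TV\big((\theta,T(X)),\,(\theta,T(Y))\big), \]
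where $\TV$ is the total variation distance. The predictor has to reach a state of small error cheaply.

\begin{theorem}[Prediction]
\label{thm:prediction}
Given $B$, $\epsilon\in(0,1]$ and $\Delta$, an efficient predictor performs tests of expected cost $O(\epsilon^{-4}R(\Delta)B)$ and stops in a state with $\E\,\err_B\le\epsilon$.
\end{theorem}

Any upper bound can be used in place of $\Delta$. The theorem reduces budgeted problems with dependent tests to problems with independent tests.

\begin{theorem}[Decision making]
\label{thm:decision}
After running the predictor of Theorem~\ref{thm:prediction}, the following hold.
\begin{enumerate}
\item[(a)] Let $L(\theta,a)\in[0,1]$ be any loss over a finite set of actions. The action with the smallest posterior loss has expected loss at most $\OPT+\epsilon$, where $\OPT$ is the least expected loss achievable after a $B$-policy.
\item[(b)] Let $U(\theta,\psi)\in[0,1]$ be a utility which is nondecreasing in $\psi$. Suppose that for independent tests we can find $B$-policies achieving a fraction $\alpha$ of the optimum for the objectives $\psi'\mapsto\E_{\theta\sim w}U(\theta,\psi\cup\psi')$. Then an additional cost $B$ gives expected utility at least $\alpha\OPT-2\epsilon$, where $\OPT$ is the largest expected utility of a $B$-policy.
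\end{enumerate}
\end{theorem}

In (a), the same tests serve all losses. Chen, Hassani and Krause \cite{CHK} treat classification loss with independently flipped binary outcomes. Their overhead grows as the flip probability approaches $1/2$. It is polylogarithmic in the inverse of the target error, so in their model it can be smaller than ours for very small errors.

\subsection{Adaptive Submodular Ranking}

Here each hypothesis has a monotone submodular function $f_\theta:2^{[n]\times\Omega}\to[0,1]$, given by a value oracle. Under $P_\theta$, performing all tests always gives $f_\theta=1$. A policy pays for its tests until $f_\theta(\psi)=1$ for the true $\theta$, at which point $\theta$ is \emph{covered}. Let $\OPT$ be the least expected cost. Let $\kappa\in(0,1]$ be such that $1-f_\theta(\psi)$ is either $0$ or at least $\kappa$ whenever $P_\theta(\psi)>0$. This is the problem of \cite{JNNR} without its independence assumption. For $m=1$ it is stochastic submodular cover under an arbitrary distribution.

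\begin{theorem}[Submodular ranking]
\label{thm:ranking}
There is an efficient algorithm with expected cost $O\big(R(\Delta^*)+\log(1/\kappa)\big)\OPT$. It does not need to know $\Delta^*$.
\end{theorem}

One application is the noisy optimal decision tree problem, where $\theta$ has to be identified without error. Suppose that the supports of the $P_\theta$ are disjoint product sets, as in \cite{JNNR}, but allow any distributions on them. Let $f_\theta(\psi)$ be the fraction of the other hypotheses excluded by some pair in $\psi$. This is a coverage function with $\kappa=1/(m-1)$, so the ratio is $O(R(\Delta^*))$. For bounded $\Delta^*$ this matches the $\Omega(\log m)$ NP-hardness of the noiseless problem \cite{CPRAM}.

The dependence on $\Delta^*$ cannot be removed. In Section~\ref{sec:hard} we show that it cannot be made polylogarithmic, even for $m=\kappa=1$, under a standard complexity assumption.

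Section~\ref{sec:examples} gives models with small $\Delta^*$. If each $P_\theta$ is a mixture of $r$ product distributions, then $\Delta^*\le\ln r$, and our algorithms need no access to the components. If each $P_\theta$ is an Ising model whose interaction matrix has Frobenius norm at most $a$, then $\Delta^*=O(a^2\log n)$, with no high-temperature condition. In particular, with arbitrary external fields and pairwise interactions of size $O(1/n)$, we have $R(\Delta^*)=O(\log n\log(mn))$.

\section{Related Work}
\label{sec:related}

The closest works are \cite{JNNR} and \cite{CHK}. The correlated tests of \cite{CHK} are dependent given the target variable but independent given a listed root cause, so that model is realizable in our terms. Earlier results on noisy Bayesian active learning appear in \cite{GKR,CHKK}. Navidi, Kambadur and Nagarajan \cite{NKN} allow any distribution on $s$ scenarios and obtain ratio $O(\log(s/\kappa))$ in time polynomial in $s$. For a distribution of full support, $s$ is exponential in $n$. Adaptive submodularity \cite{GK} permits dependence, but only if the objective and the distribution jointly have diminishing returns. Correlations have also been studied for Pandora's box \cite{CGMT} and for function certification \cite{GMS}.

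Conditioning on a few variables to weaken correlations is known as pinning or correlation rounding \cite{Mon,RT}. Jain, Koehler and Risteski \cite{JKR} use it to bound the error of the mean-field approximation through the Frobenius norm. Austin \cite{Aus} combines it with dual total correlation, and our Observation~\ref{obs:chain} and Proposition~\ref{prop:examples}(a) are standard in that context. These results give approximate independence of random subsets, or closeness in transportation distance. Neither controls an adaptive policy. Dual total correlation also governs parallel sampling with the same oracle \cite{CCL}.

Lemma~\ref{lem:tree} is related to the inequalities of O'Donnell, Saks, Schramm and Servedio \cite{OSSS} and of Schramm and Steif \cite{SS}. As in \cite{OSSS}, it weights the influence of a variable by the probability that the tree queries it. Their two-function inequality uses $L^1$ influences. With unit costs, passing from these to information would lose a factor $B$, which our $L^2$ inequality avoids. Blanc, Lange and Tan \cite{BLT} use \cite{OSSS} to analyze greedy decision trees for Boolean functions, with total influence as a potential. Our predictor is an analogue of their rule for distributions.

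The bound in the warm-up is a form of the known chain rule for Hellinger distance \cite{Jay}. In Section~\ref{sec:ranking}, the normalized gain is due to Azar and Gamzu \cite{AG}, and the comparison of tail probabilities follows \cite{INZ,NKN}.

\section{Warm-up: Prediction in the Realizable Setting}
\label{sec:warmup}

We describe the predictor and bound its cost for general distributions. We then bound its error in the realizable setting.

For distributions $p,q$, let $b(p,q)=\sum_x\sqrt{p(x)q(x)}$. Jensen's inequality gives $\KL(p\|q)\ge-2\ln b(p,q)$, and hence
\begin{equation}
\label{eq:basic}
1-b(p,q)^2\le2\big(1-b(p,q)\big)\le\KL(p\|q).
\end{equation}
We identify a node $v$ of a tree with the event of reaching it. At an internal node, $e_v$ is the next test and $vx$ is the child for outcome $x$. We write $P^T$ for the distribution of $T(X)$ when $X\sim P$.

\begin{observation}
\label{obs:chain}
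For every $e$, we have $D(P)=I(X_e;X_{-e})+\E\,D(P(\cdot\mid X_e))$. Consequently, for every policy,
\[ \sum_{v\text{ internal}}P(v)\,I(X_{e_v};X_{-e_v}\mid v)\le D(P). \]
\end{observation}

Indeed, $\E\,D(P(\cdot\mid X_e))=H(X)-H(X_e)-\sum_{i\ne e}H(X_i\mid X_{-i})$, which gives the identity. Applying it to all tests in turn shows that $D\ge0$. Applying it at each node of the policy then gives the inequality.

\paragraph{Predictor.}
In a state $(w,\psi)$, let $p_e$ be the conditional distribution of $X_e$ given $\theta$ and $X_{-e}$. The \emph{score} of test $e$ is
\[ J_e=I(X_e;\theta,X_{-e})=\E\KL(p_e\|Q_e)=H(Q_e)-\E H(p_e). \]
Performed tests have score $0$. The predictor uses estimates which satisfy
\begin{equation}
\label{eq:estimate}
J_e\le\hat J_e\le J_e+1/n.
\end{equation}

\begin{algorithm2e}[h]
\SetAlgorithmName{Predictor}{Predictor}{Predictor}
\caption{independent surrogate with threshold $\rho$}
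\label{pred}
\DontPrintSemicolon
\While{some unperformed test $e$ has $\hat J_e>\rho c_e$}{
perform $e$, and update the state and the estimates \tcp*{switch}
}
\Return the current state and its prediction\;
\end{algorithm2e}

The estimates can be computed efficiently. By the chain rule, the oracle gives $w$, the marginals $Q_e$, and samples of $(\theta,X)$. For each sample, one more call gives $H(p_e)\in[0,\ln|\Omega|]$. By Hoeffding's inequality, $O(n^2\ln^2|\Omega|\ln(2/\zeta))$ samples determine $J_e$ within $1/(2n)$, except with probability $\zeta$. Adding $1/(2n)$ gives \eqref{eq:estimate}.

We analyze the process in which every estimate violating \eqref{eq:estimate} is replaced by the exact score. A run uses at most $n^2$ estimates, so this process differs from the real one with probability at most $n^2\zeta$. We take $n^2\zeta\le c_{\min}/\sum_ec_e$, and for Theorem~\ref{thm:prediction} also $n^2\zeta\le\epsilon/10$. Failures then add at most $c_{\min}$ to the expected cost and $\epsilon/10$ to the expected error. This cost is negligible. In Theorem~\ref{thm:prediction} we may assume $B\ge c_{\min}$. In Theorem~\ref{thm:ranking} we may discard the hypotheses covered at the start, so that $\OPT\ge c_{\min}$.

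Let $\Delta(w,\psi)=\E_{\theta\sim w}D(P_\theta(\cdot\mid\psi))$, and define the potential
\[ \Lambda(w,\psi)=H(w)+\Delta(w,\psi)+\frac{n-|\psi|}{n}. \]

\begin{lemma}
\label{lem:cost}
Performing a new test $e$ decreases $\Lambda$ by $J_e+1/n$ in expectation, and does not increase $\Delta(w,\psi)$ in expectation. Predictor~\ref{pred} has expected cost at most $(1+\Delta+\ln m)/\rho$.
\end{lemma}
\begin{proof}
The expected decrease of $H(w)$ is $I(X_e;\theta)$. By Observation~\ref{obs:chain}, that of $\Delta(w,\psi)$ is $I(X_e;X_{-e}\mid\theta)$. These sum to $J_e$. Each test chosen by the predictor has $J_e+1/n>\rho c_e$. The cost bound follows, since $\Lambda$ is nonnegative and starts at most at $1+\Delta+\ln m$.
\end{proof}

\paragraph{Error of the prediction.}
Fix a policy $T$, a product distribution $Q$, and a distribution $P$ whose support is contained in that of $Q$. We ignore outcomes and nodes of $Q$-probability zero. Let $\delta_e$ be the probability \emph{under $Q$} that $T$ performs $e$.

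Put $Z_v=\sqrt{P(v)/Q(v)}$, and let $T'$ be the policy which follows $T$ but stops as soon as $Z_v>2$. For an internal node $v$ of $T'$, let $r_v$ be the distribution of $X_{e_v}$ under $P(\cdot\mid v)$, or $r_v=Q_{e_v}$ if $P(v)=0$. Define
\[ h_v=1-b(r_v,Q_{e_v}),\qquad h=1-b(P^{T'},Q^{T'}). \]

\begin{lemma}
\label{lem:stop}
With sums over the internal nodes of $T'$,
\[ h=\sum_vQ(v)Z_vh_v,\qquad\sum_vP(v)h_v\le2h,\qquad\TV(P^T,Q^T)^2\le8h. \]
\end{lemma}
\begin{proof}
At each internal node, $\sum_xQ(vx)Z_{vx}=Q(v)Z_v(1-h_v)$. Telescoping gives the first claim. The second follows from $P(v)=Q(v)Z_v^2\le2Q(v)Z_v$.

The distance $\TV(P^T,Q^T)$ is the sum of $(Q-P)^+$ over the leaves of $T$. Consider a leaf $\ell$ of $T'$. If $Z_\ell\le2$, it is a leaf of $T$ and contributes $Q(\ell)(1-Z_\ell^2)^+$. Otherwise the leaves of $T$ at or below it contribute at most $Q(\ell)$. Both amounts are at most $2Q(\ell)|1-Z_\ell|$. Since $\sum_\ell Q(\ell)(1-Z_\ell)^2=2h$, the Cauchy--Schwarz inequality gives the third claim.
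\end{proof}

If $P$ is a product distribution, then $r_v$ is its marginal $P_{e_v}$ whenever $P(v)>0$. Lemma~\ref{lem:stop} and \eqref{eq:basic} give
\[ \TV(P^T,Q^T)^2\le16\sum_vQ(v)h_v\le8\sum_e\delta_e\KL(P_e\|Q_e). \]
Apply this to each $P_\theta(\cdot\mid\psi)$ in the final state, and average over $\theta$. The $\delta_e$ do not depend on $\theta$, so for a $B$-policy the right-hand side averages to $8\sum_e\delta_eJ_e\le8\rho B$. Thus $\err_B^2\le8\rho B$ in the realizable setting.

\section{Agnostic Setting}
\label{sec:agnostic}

With dependent outcomes, $r_v$ varies with $v$, and a policy can perform each test exactly when it is most biased. Convexity only bounds the average of $\sum_vP(v)h_v$ by $\frac12\sum_eJ_e$. This bound lacks the factors $\delta_e$, so it sums over all $n$ tests whatever the budget. The next inequality restores these factors.

\subsection{An Inequality for Decision Trees}

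Norms and inner products in this subsection are in $L^2(Q)$, where $Q$ is a product distribution. For $S\subseteq[n]$, let $E_S$ be the operator which averages a function over the coordinates in $S$. These are commuting orthogonal projections with $E_S=\prod_{e\in S}E_e$. This gives the Efron--Stein inequality
\begin{equation}
\label{eq:es}
\|\phi-E_S\phi\|^2\le\sum_{e\in S}\|\phi-E_e\phi\|^2.
\end{equation}

\begin{lemma}
\label{lem:tree}
Let $\phi:\Omega^n\to\mathbb R$. Consider a policy which performs test $e$ with probability $\delta_e$ under $Q$, and let $S_\ell$ be the set of tests on the path to the leaf $\ell$. Put
\[ \eta=\sum_e\delta_e\|\phi-E_e\phi\|^2,\qquad
F=\sum_{v\text{ internal}}\|\one_v(\phi-E_{e_v}\phi)\|^2. \]
Then
\[ \|\phi\|^2-\sum_\ell\langle\one_\ell\phi,\,E_{S_\ell}\phi\rangle\le\eta+\sqrt{\eta F}. \]
\end{lemma}

Both $\eta$ and $F$ measure the sensitivity of $\phi$ to the performed tests. In $\eta$ the policy runs on an independent input, and in $F$ it runs on the argument of $\phi$. The lemma needs only $\eta$ to be small, as long as $F$ is bounded.

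\begin{proof}
For each node $v$, define the function
\[ W_v=\sum_{\ell\text{ at or below }v}Q(\ell\mid v)\,E_{S_\ell}\phi. \]
It does not depend on the coordinates tested on the path to $v$. If $v$ is internal, it does not depend on the coordinate $e_v$ either, and $W_v=\sum_xQ_{e_v}(x)W_{vx}$.

Along a $Q$-random path, the functions $W_v$ therefore form a martingale with values in $L^2(Q)$. Its increments are orthogonal, and the mean of a random vector minimizes the expected squared distance to it. Hence, with $o$ denoting the root,
\begin{equation}
\label{eq:mart}
\sum_{v\text{ internal}}\sum_xQ(vx)\|W_{vx}-W_v\|^2
=\sum_\ell Q(\ell)\|W_\ell-W_o\|^2
\le\sum_\ell Q(\ell)\|E_{S_\ell}\phi-\phi\|^2\le\eta,
\end{equation}
where the last step is \eqref{eq:es}.

Let $\Gamma(v)=\langle\one_v\phi,W_v\rangle$. The sum in the statement is $\sum_\ell\Gamma(\ell)$. At the root,
\[ \Gamma(o)=\|\phi\|^2-\sum_\ell Q(\ell)\|\phi-E_{S_\ell}\phi\|^2\ge\|\phi\|^2-\eta. \]
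For an internal node $v$ with $e=e_v$, put $\xi_v=\sum_x\one_{vx}(W_{vx}-W_v)$. Then
\[ \sum_x\Gamma(vx)-\Gamma(v)=\langle\phi,\xi_v\rangle. \]
We need two properties of $\xi_v$. First, none of $\one_v$, $W_v$ and $W_{vx}$ depends on coordinate $e$, so
\[ E_e\xi_v=\one_v\sum_xQ_e(x)(W_{vx}-W_v)=0. \]
As $\xi_v$ vanishes outside $v$, it follows that $\langle\phi,\xi_v\rangle=\langle\one_v(\phi-E_e\phi),\xi_v\rangle$. Second, $\one_{vx}$ and $W_{vx}-W_v$ depend on disjoint sets of coordinates, so
\[ \|\xi_v\|^2=\sum_xQ(vx)\|W_{vx}-W_v\|^2. \]
By the Cauchy--Schwarz inequality and \eqref{eq:mart}, $|\sum_v\langle\phi,\xi_v\rangle|\le\sqrt{F\eta}$. Telescoping gives $\sum_\ell\Gamma(\ell)\ge\|\phi\|^2-\eta-\sqrt{\eta F}$.
\end{proof}

\subsection{Error of the Prediction}

We apply Lemma~\ref{lem:tree} to the square root of the density of $P$. The scores control $\eta$, and the dual total correlation controls $F$.

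\begin{lemma}
\label{lem:main}
Let $P,Q,T$ and $\delta_e$ be as in Lemma~\ref{lem:stop}. Let $p_e$ be the distribution of $X_e$ given $X_{-e}$ under $P$, and let $\bar\eta=\sum_e\delta_e\E_P\KL(p_e\|Q_e)$. Then
\[ \TV(P^T,Q^T)^2\le80\bar\eta+23\sqrt{\bar\eta\,D(P)}. \]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tree} to the stopped policy $T'$ and to $\phi=\sqrt{P/Q}$, which has norm $1$. For each leaf, $\one_\ell$ and $E_{S_\ell}\phi$ depend on disjoint sets of coordinates. Hence
\[ \langle\one_\ell\phi,E_{S_\ell}\phi\rangle
\le\|\one_\ell\phi\|\,\|\one_\ell E_{S_\ell}\phi\|
=\sqrt{P(\ell)Q(\ell)}\,\|E_{S_\ell}\phi\|\le\sqrt{P(\ell)Q(\ell)}, \]
and therefore $h\le\eta+\sqrt{\eta F}$.

Let $s(p,q)=\sqrt{1-b(p,q)^2}$. This is the sine of the angle between the nonnegative unit vectors $\sqrt p$ and $\sqrt q$, so it satisfies the triangle inequality. For fixed $x_{-e}$, the variance of $\phi$ over $x_e\sim Q_e$ is $\frac{P(x_{-e})}{Q(x_{-e})}s(p_e,Q_e)^2$. Thus, for every event $A$ which does not depend on coordinate $e$,
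\begin{equation}
\label{eq:inf}
\|\one_A(\phi-E_e\phi)\|^2=\E_P\big[\one_A\,s(p_e,Q_e)^2\big].
\end{equation}
Take $A$ to be the whole space and use \eqref{eq:basic}. Since $T'$ performs each test with no larger probability than $T$, we get $\eta\le\bar\eta$.

Next take $A$ to be an internal node $v$ of $T'$, with $e=e_v$. The triangle inequality and \eqref{eq:basic} give
\[ s(p_e,Q_e)^2\le2s(p_e,r_v)^2+2s(r_v,Q_e)^2\le2\KL(p_e\|r_v)+4h_v. \]
Since $v$ is determined by $X_{-e}$, we have $\E_P[\KL(p_e\|r_v)\mid v]=I(X_e;X_{-e}\mid v)$. Sum \eqref{eq:inf} over the nodes. Observation~\ref{obs:chain} and Lemma~\ref{lem:stop} yield $F\le2D(P)+8h$. Consequently,
\[ h\le\bar\eta+\sqrt{2\bar\eta D(P)}+\sqrt{8\bar\eta h}
\le5\bar\eta+\sqrt{2\bar\eta D(P)}+h/2. \]
So $h\le10\bar\eta+2\sqrt{2\bar\eta D(P)}$. The claim follows from $\TV(P^T,Q^T)^2\le8h$.
\end{proof}

\begin{lemma}
\label{lem:error}
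If $J_e\le\rho c_e$ for all tests in a state $(w,\psi)$, then
\[ \err_B(w,\psi)^2\le80\rho B+23\sqrt{\rho B\,\Delta(w,\psi)}. \]
\end{lemma}
\begin{proof}
Fix a $B$-policy. For each $\theta$ with positive weight, the support of $P_\theta(\cdot\mid\psi)$ is contained in that of $Q$. Apply Lemma~\ref{lem:main} to this distribution, and call its parameter $\bar\eta_\theta$. The $\delta_e$ do not depend on $\theta$, so
\[ \E_\theta\bar\eta_\theta=\sum_e\delta_eJ_e\le\rho\sum_e\delta_ec_e\le\rho B. \]
The distance in the definition of $\err_B$ is the average over $\theta$ of the distances in Lemma~\ref{lem:main}. Jensen's inequality and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prediction}]
Run Predictor~\ref{pred} with $\rho=\epsilon^4/(1000(1+\Delta)B)$. By Lemma~\ref{lem:cost}, its expected cost is at most $1000\epsilon^{-4}R(\Delta)B$, and its final state satisfies $\E\Delta(w,\psi)\le\Delta$. In that state $J_e\le\rho c_e$ for all $e$. By Lemma~\ref{lem:error},
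\[ \E\,\err_B^2\le80\rho B+23\sqrt{\rho B\Delta}\le0.81\epsilon^2. \]
Hence $\E\,\err_B\le0.9\epsilon$, which leaves $\epsilon/10$ for failed estimates.
\end{proof}

\subsection{Algorithm}

The algorithm solves the predicted instance and uses that solution on the real one.

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
Condition on the final state $(w,\psi)$ and let $z$ be its error. Let $V$ be the conditional expected loss, or utility, of the optimal $B$-policy run from its root. Then $\E V=\OPT$ and $\E z\le\epsilon$.

(a) Under the prediction, the optimal policy has expected loss at most $V+z$, and its action is independent of $\theta$. So some fixed action has posterior loss at most $V+z$.

(b) Under the prediction, the optimal policy has expected utility at least $V-z$, and adding $\psi$ to its observation does not reduce this. The algorithm for independent tests therefore finds a $B$-policy of predicted utility at least $\alpha(V-z)$. Its real conditional utility is at least $\alpha V-2z$.

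Taking expectations proves both claims.
\end{proof}

\subsection{Lower Bound}

The cost in Theorem~\ref{thm:prediction} has to be $\Omega(\Delta B)$. Take $m=1$ and $k$ independent fair bits, each reported by two tests of cost $B/2$. Then $\Delta=k\ln2$. While some bit is unobserved, comparing its two tests shows that $\err_B\ge1/2$. To reach $\E\,\err_B\le1/4$, a predictor must observe all the bits with probability at least $1/2$, which costs at least $kB/4$ in expectation.

\section{Adaptive Submodular Ranking}
\label{sec:ranking}

No budget is given in this problem, so we interleave prediction and covering. Tests performed after $\theta$ is covered are not charged. In this section, $w$ is therefore the posterior given both $\psi$ and the event $f_\theta(\psi)<1$. Conditioned on the history of the algorithm and on $\theta$ being uncovered, $(\theta,X)$ has the distribution described by $(w,\psi)$.

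\subsection{Algorithm}

The normalized gain of an outcome, and the predicted gain of a test, are
\[ G_e(\theta,x)=\frac{f_\theta(\psi\cup\{(e,x)\})-f_\theta(\psi)}{1-f_\theta(\psi)},\qquad
g_e=\E_{\theta\sim w,\,x\sim Q_e}G_e(\theta,x). \]
The predictor and the covering rule each propose a test. We choose between them so that they spend the same amount in expectation.

\begin{algorithm2e}[h]
\caption{submodular ranking with dependent outcomes}
\label{alg}
\DontPrintSemicolon
\While{some $\theta$ has $P_\theta(\psi)>0$ and $f_\theta(\psi)<1$}{
$i:=$ the unperformed test $e$ maximizing $\hat J_e/c_e$ \tcp*{predictor}
$j:=$ the unperformed test $e$ maximizing $g_e/c_e$ \tcp*{covering rule}
perform $i$ with probability $c_j/(c_i+c_j)$, and $j$ otherwise\;
}
\end{algorithm2e}

For the analysis, let each step last an exponential time of rate $1/c_i+1/c_j$, with the test performed at its end. Equivalently, $i$ and $j$ are performed at rates $1/c_i$ and $1/c_j$. The expected cost of a step is twice its expected duration. So if $\tau$ is the time at which $\theta$ is covered, the expected cost of the algorithm is $2\E\tau$.

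Let $K=1+\Delta^*$. The potential $\Phi$ is $0$ once $\theta$ is covered, and until then it is
\[ \Phi=K\Lambda(w,\psi)+\E_{\theta\sim w}\Big[1+\ln\frac{1-f_\theta(\psi)}{\kappa}\Big]. \]
We always have $0\le\Phi\le M$, where $M=R(\Delta^*)+1+\ln(1/\kappa)$.

\begin{lemma}
\label{lem:drop}
While $\theta$ is uncovered, performing a new test $e$ decreases $\Phi$ by at least $\max\{K\hat J_e,\,g_e/2\}$ in expectation.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cost}, conditioning on $X_e$ decreases $\Lambda$ by $J_e+1/n$ in expectation. We then condition on whether $\theta$ is covered, which is now a function of $\theta$. This does not increase the expectation of $H(w)$ and preserves that of $\Delta(w,\psi)$. Replacing $\Lambda$ by $0$ in the covered case only helps.

The expression in brackets decreases by $-\ln(1-G_e)\ge G_e$ if $\theta$ stays uncovered. Otherwise it is replaced by $0$ and decreases by at least $1=G_e$. So the total expected decrease is at least
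\[ K(J_e+1/n)+\E\,G_e(\theta,X_e). \]
This is at least $K\hat J_e$. For the other bound, let $p$ and $q$ be the real and predicted distributions of $(\theta,X_e)$. Pointwise, $q\le2p+2(\sqrt p-\sqrt q)^2$. Since $0\le G_e\le1$, inequality \eqref{eq:basic} gives
\[ g_e\le2\E\,G_e(\theta,X_e)+2\KL(p\|q). \]
Finally, $\KL(p\|q)=I(\theta;X_e)\le J_e$.
\end{proof}

Fix an optimal policy. Call a state \emph{$B$-good} if, under the distribution described by that state, the optimal policy covers $\theta$ within cost $B$ with probability at least $1/2$. Let $\gamma=10^{-6}$; we do not optimize constants.

\begin{lemma}
\label{lem:drift}
In a $B$-good state, $\Phi$ decreases at expected rate at least $\gamma/B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:drop}, the rate is at least $K\hat J_i/c_i+g_j/(2c_j)$. Suppose that the first term is below $\gamma/B$. Then $J_e\le\gamma c_e/(KB)$ for all $e$. Since $\Delta(w,\psi)\le K$, Lemma~\ref{lem:error} gives $\err_B^2\le80\gamma+23\sqrt\gamma<1/16$.

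Let $T$ be the optimal policy, stopped before its cost exceeds $B$. It covers $\theta$ with probability at least $1/2$ in reality, and hence with probability at least $1/4$ under the prediction. Under the prediction, the event that $T$ performs $e$ is independent of $(\theta,Y_e)$. Monotonicity and submodularity give
\[ \frac14\le\E\,\frac{f_\theta(\psi\cup T(Y))-f_\theta(\psi)}{1-f_\theta(\psi)}
\le\sum_e\delta_eg_e\le B\,\frac{g_j}{c_j}, \]
where we used that performed tests have $g_e=0$. So the second term is at least $1/(8B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ranking}]
Let $a(t)=\Pr(\tau>t)$, and let $a^*(B)$ be the probability that the optimal policy pays more than $B$. At any time, the probability that $\theta$ is uncovered and the state is not $B$-good is at most $2a^*(B)$. Thus, at each time in $[t,2t]$, Lemma~\ref{lem:drift} applies with probability at least $a(2t)-2a^*(B)$. In all other states the expected rate of decrease is nonnegative. Therefore
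\[ M\,a(t)\ge\E\Phi_t-\E\Phi_{2t}\ge\frac{\gamma t}{B}\big(a(2t)-2a^*(B)\big). \]
Choosing $B=\gamma t/(4M)$ gives
\[ a(2t)\le\frac{a(t)}4+2a^*\Big(\frac{\gamma t}{4M}\Big). \]
Integrating over $t>0$ yields $\E\tau/2\le\E\tau/4+8M\OPT/\gamma$. There are at most $n$ steps, so $\E\tau$ is finite. The expected cost is thus $2\E\tau\le64M\OPT/\gamma$.
\end{proof}

\subsection{Lower Bound}
\label{sec:hard}

We use the nearest codeword problem in its syndrome form. The input consists of vectors $y_1,\dots,y_N$ spanning $\mathbb F_2^d$ and a nonzero vector $y_0$. The optimum $\omega$ is the least number of the $y_i$ whose span contains $y_0$. Arora, Babai, Stern and Sweedyk \cite{ABSS} show that, for every $\beta>0$, approximating $\omega$ within $2^{(\log N)^{0.5-\beta}}$ is NP-hard under quasi-polynomial time reductions.

\begin{theorem}
Unless NP has randomized quasi-polynomial time algorithms, no polynomial time algorithm for submodular ranking has ratio $O\big(2^{(\log(2+\Delta^*))^{1/3}}\big)$. This holds with $m=\kappa=1$, unit costs, and an oracle computable in polynomial time.
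\end{theorem}
\begin{proof}
Let $k=\lceil\log_2(8N)\rceil$ and draw $s_1,\dots,s_k\in\mathbb F_2^d$ independently and uniformly. For $i\in[N]$ and $j\in[k]$ there is a test returning $\langle y_i,s_j\rangle$. There are also $2^k$ tests called boxes, indexed by $\mathbb F_2^k$. The box with index $(\langle y_0,s_j\rangle)_{j\le k}$ returns $1$ and the others return $0$. Let $f$ be $1$ if some box has returned $1$, and $0$ otherwise. This function is monotone and submodular. The oracle can be implemented by enumerating the boxes and using Gaussian elimination. Since $D$ is at most the entropy, $\Delta^*\le kd\le kN$.

Learning the $k$ index bits and opening one box shows that $\OPT\le k\omega+1$. Conversely, we claim that every policy has expected cost $C\ge\omega/4$. Consider its first $\omega-1$ steps. For every $j$, the vectors tested against $s_j$ do not span $y_0$. So until the correct box is found, it is uniform among the unopened boxes. It is found within these steps with probability at most $N/(2^k-N)\le1/7$, which proves the claim.

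Simulating an algorithm with ratio $\alpha$ estimates its expected cost within a constant factor, and hence approximates $\omega$ within $O(\alpha\log N)$. For the ratio in the statement, this is below $2^{(\log N)^{0.4}}$ when $N$ is large.
\end{proof}

A gap remains between this bound and the quadratic bound of Theorem~\ref{thm:ranking}.

\section{Models with Small Dependence}
\label{sec:examples}

\begin{proposition}
\label{prop:examples}
\begin{enumerate}
\item[(a)] If $P$ is a mixture of $r$ distributions, each with dual total correlation at most $d$, then $D(P)\le\ln r+d$.
\item[(b)] Let $P(x)\propto\exp(\frac12x^\top Ax+\beta^\top x)$ on $\{-1,1\}^n$, where $A$ is symmetric with zero diagonal. Then $D(P)\le(1+\frac12\ln n)\|A\|_F^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $Z$ be the index of the component. Then $H(X)\le\ln r+H(X\mid Z)$ and $H(X_e\mid X_{-e})\ge H(X_e\mid X_{-e},Z)$.

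(b) Let $N=n-1$. Apply Observation~\ref{obs:chain} to all tests in a uniformly random order. This gives
\[ D(P)=\sum_e\frac1n\sum_{t=0}^{N}\E_S\,I(X_e;X_{-e}\mid X_S), \]
where $S$ is a uniform $t$-subset of the tests other than $e$. Let $\mu_u$ be the distribution on $\{-1,1\}$ proportional to $\exp(ux)$. Since $(\ln\cosh)''\le1$, we have $\KL(\mu_u\|\mu_{u'})\le(u-u')^2/2$.

Given $X_{-e}$, the outcome $X_e$ has distribution $\mu_u$ with $u=\beta_e+\sum_jA_{ej}X_j$. For any function $u'$ of $X_S$,
\[ I(X_e;X_{-e}\mid X_S)\le\E\KL(\mu_u\|\mu_{u'})\le\tfrac12\E(u-u')^2. \]
For $t\ge1$ take $u'=\beta_e+\frac Nt\sum_{j\in S}A_{ej}X_j$. For fixed $X$, this is an unbiased estimate of $u$ by sampling without replacement, with variance at most $\frac Nt\sum_jA_{ej}^2$. For $t=0$ take $u'=\beta_e$, so that $(u-u')^2\le N\sum_jA_{ej}^2$. Summing gives $D(P)\le\frac12\big(1+\sum_{t=1}^N1/t\big)\|A\|_F^2$, which implies the claim.
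\end{proof}

Conditioning on an observation turns a mixture of $r$ product distributions into another such mixture. It turns an Ising model into one whose matrix is a principal submatrix of $A$. This proves the bounds on $\Delta^*$ stated in Section~\ref{sec:results}.

Finally, the agnostic setting cannot be reduced exactly to the realizable one by adding a few hypotheses. Let $X$ consist of $n/2$ independent pairs of uniform signs, with correlation $n^{-1/2}$ within each pair. Each pair has mutual information at most $1/n$, and none once one of its members is observed. Since $D$ is additive over independent blocks, $\Delta^*\le1/2$.

Now write the distribution as a matrix, with rows indexed by the first members of the pairs and columns by the second members. It is a tensor product of $n/2$ matrices of rank $2$, while every product distribution has rank $1$. An exact realizable description therefore needs at least $2^{n/2}$ hypotheses, and a bound logarithmic in their number is linear in $n$. Theorem~\ref{thm:ranking} with $m=1$ gives ratio $O(1+\log(1/\kappa))$.

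\end{document}
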